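# On the Collapse of the BC Anomaly Hierarchy at a Non-Omniscient Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Behaviourally correct (BC) inference gains power with every additional error allowed in the hypotheses. Kummer and Stephan asked whether an oracle can destroy this hierarchy only by making all recursive functions learnable. We show that the answer is no. There is an arithmetical oracle $A$ with $BC^n[A]=BC[A]$ for all $n$ such that no finite team with oracle $A$ BC-infers all recursive functions. For oracles recursive in the halting problem the answer is yes, and we characterize the ordering of these oracles by BC learning power.

## 1 Introduction

Case and Smith [4] proved that the anomaly hierarchies $EX\subset EX^1\subset\cdots$ and $BC\subset BC^1\subset\cdots$ are proper. An *omniscient* oracle, one that allows the inference of all recursive functions, makes the corresponding hierarchy collapse. Can an oracle remove errors without being omniscient?

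For $EX$ it cannot. Kummer and Stephan [13, Section 8] showed that even $EX^{n+1}\subseteq EX^n[A]$ forces $A$ to be omniscient. They obtained similar results for $EX$-teams and for reliable and consistent inference. They left open whether the $BC^n[A]$ hierarchy collapses only when $REC\in BC[A]$ [13, Section 13].

Our main result is that it can collapse without this. We construct an oracle relative to which every learner that can state a bound on the number of errors in its hypotheses can be replaced by an exact learner. The bound may vary from one hypothesis to the next. Relative to the same oracle, the nonunion theorem [2, 3] and the team hierarchy [15] survive. Some bound on the errors is necessary, since Harrington showed that $REC\in BC^*$ (see [4]).

No such oracle exists below $\mathbf 0'$. There, collapse and omniscience are both equivalent to being high or diagonally nonrecursive. The closest earlier results are those of Fortnow et al. [7]: there is a low BC-omniscient set, and an r.e. set is BC-omniscient iff it is high.

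We also answer two further questions from [13]. The BC-degrees below $\mathbf 0'$ have a simple recursion theoretic characterization, which extends the one given there for r.e. oracles, and there is a minimal BC-degree.

## 2 Definitions and notation

**Notation 2.1** We follow [13, 16]. $REC$ is the class of total recursive functions and $K$ is the halting problem. The finite function $\varphi_{e,s}$ is the part of $\varphi_e$ computed in $s$ steps; its arguments and values are below $s$. We put $\varphi_{e,\infty}=\varphi_e$. Let $t_e(x)$ be the least $s$ with $\varphi_{e,s}(x)\downarrow$, or $\infty$ if there is none. For partial functions or strings $\psi,\theta$ let
$$\Delta(\psi,\theta)=\{x:\psi(x)\downarrow\neq\theta(x)\downarrow\}.$$
A set $A$ is *high* if $K'\le_T A'$. It is *DNC* if it computes a total function $d$ with $d(e)\ne\varphi_e(e)$ whenever the latter is defined. Finally,
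$$S_0=\{\varphi_e:\varphi_e\text{ is total and }0,1\text{-valued},\ 1^e0\prec\varphi_e\},\qquad S_1=\{\sigma0^\omega:\sigma\in\{0,1\}^*\}.$$

**Definition 2.2** An *$A$-learner* is a total $A$-recursive map $M$ from strings to indices of unrelativized programs. An *anomaly* of $\varphi_p$ for $f$ is an argument where $\varphi_p$ is undefined or differs from $f$.

$M$ *$BC^n$-infers* $f\in REC$ if $\varphi_{M(\sigma)}$ has at most $n$ anomalies for almost all $\sigma\prec f$. The classes inferred in this way by one $A$-learner form $BC^n[A]$, and $BC[A]=BC^0[A]$. For $BC^*$ the number of anomalies need only be finite. For $EX$ the learner must converge to one correct index. A class is in $[1,n]BC[A]$ if it is a union of $n$ classes from $BC[A]$. A recursive oracle is omitted from the notation.

The *BC-degrees* are the oracles ordered by $BC[A]\subseteq BC[B]$, with equivalent oracles identified.

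**Definition 2.3** A class $\mathcal C$ is in $BC^{\rm dec}[A]$ (*declared bounds*) if there are an $A$-learner $M$ and a total $A$-recursive function $\beta$ such that, for each $f\in\mathcal C$ and almost all $\sigma\prec f$, the function $\varphi_{M(\sigma)}$ has at most $\beta(\sigma)$ anomalies. Thus $BC^n[A]\subseteq BC^{\rm dec}[A]$ for all $n$.

**Definition 2.4** The *prediction* of $M$ for $f$ at $x$ is $\varphi_{M(f\restriction x)}(x)$. If it is defined and differs from $f(x)$, then $M$ *mispredicts* $f$ at $x$. The same terms apply to strings. A learner that BC-infers $f$ predicts it correctly at almost all arguments.

## 3 Summary of facts and previous results

**Fact 3.1** (Martin, see [16]; Adleman and Blum [1]) *$A$ is high iff some $A$-recursive function dominates $REC$ iff $REC\in EX[A]$.*

**Fact 3.2** (Rupprecht [14], Kjos-Hanssen, Merkle and Stephan [9]; see [10, Theorem 4]) *Let $A$ be neither high nor DNC. For every uniformly $A$-r.e. sequence of dense sets of binary strings, some recursive $0,1$-valued function has a prefix in each of the sets.*

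The same holds for the branches of a recursive binary tree $T$ without leaves and sets dense in $T$. To see this, pull the sets back along the retraction onto $T$ that flips a bit whenever that bit would leave $T$.

For $A\le_T K$ fix a recursive approximation $A_s$, and put
$$c_A(x)=\min\{s\ge x:A_s\restriction x=A\restriction x\},\qquad R_A=\{h\in REC:(\forall x)\,h(x)\le c_A(x)\}.$$
The function $c_A$ is nondecreasing and $A$-recursive.

**Fact 3.3** [13, Theorem 9.4] *For $A\le_T K$ and any $B$, $EX[A]\subseteq EX[B]$ iff some $B$-recursive function dominates $R_A$.*

We use the standard amalgamation technique (cf. [4]) in the following form.

**Lemma 3.4** *Let $H$ be an $A$-r.e. set of pairs $(\sigma,q)$. Suppose that for each $f\in\mathcal C$, among the pairs in $H$ with $\sigma\prec f$,*

(a) *there is one for which $\varphi_q\subseteq f$ and $\varphi_q$ has cofinite domain, and*

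(b) *only finitely many have $\Delta(\varphi_q,f)\neq\emptyset$.*

*Then $\mathcal C\in BC[A]$.*

**Proof:** On input $\tau$, collect the pairs $(\sigma,q)$ enumerated into $H$ within $|\tau|$ steps that satisfy $\sigma\preceq\tau$ and $\Delta(\varphi_{q,|\tau|},\tau)=\emptyset$. Output a program that copies $\tau$ below $|\tau|$ and elsewhere returns the first value produced by a collected $\varphi_q$. For long $\tau\prec f$ this program makes no error by (b), and it is total by (a). ∎

## 4 Technical summary

**Collapse without omniscience** (Theorem 6.1). There is an arithmetical $A$ with $BC^{\rm dec}[A]=BC[A]$, with $S_0\cup S_1\notin BC[A]$, and with $REC\notin[1,n]BC[A]$ for all $n$.

**Teams** (Theorem 5.3). For every $A$ and $n\ge1$, $[1,n+1]BC[A]=[1,n]BC[A]$ iff $REC\in[1,n]BC[A]$.

**Necessary conditions for collapse** (Theorem 7.2, Corollary 7.4). If $BC^{n+1}\subseteq BC^n[A]$ for some $n$, then $A$ is high or DNC. For $A\le_T K$ both conditions are equivalent to $REC\in BC[A]$.

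**BC-degrees** (Theorem 8.3, Corollary 8.4). For $A,B\le_T K$, $BC[A]\subseteq BC[B]$ iff $B$ is DNC or $EX[A]\subseteq EX[B]$. Among all BC-degrees there is a minimal one.

## 5 Barriers and team inference

We first isolate the property that will keep our oracle from being omniscient.

**Definition 5.1** A *ladder* is a finite or infinite sequence of pairs $(y_j,x_j)$, its *rungs*, with $y_0<x_0<y_1<x_1<\cdots$. Given sets $V_0,V_1,\dots$, a rung $(y,x)$ is *open* if $x\in V_y$. An *$A$-barrier* is a uniformly $A$-r.e. sequence of cofinite sets for which every infinite recursive ladder has only finitely many open rungs.

**Lemma 5.2** *If there is no $A$-barrier, then $S_0\cup S_1\notin BC[A]$ and $REC\notin[1,n]BC[A]$ for all $n$.*

**Proof:** Let the $A$-learner $M$ infer $S_1$. Let $V_y$ consist of the $x>y$ such that, for all $\sigma\in\{0,1\}^y$, the prediction of $M$ for $\sigma0^\omega$ at $x$ is $0$. These sets are cofinite and uniformly $A$-r.e., so some recursive ladder $(y_j,x_j)$ has infinitely many open rungs. By the recursion theorem there is $f\in S_0$ which, after its prefix $1^e0$, takes the value $1$ exactly at the $x_j$. Then $M$ mispredicts $f$ infinitely often.

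Now suppose that a team of $n$ $A$-learners infers $REC$. We prove the following by induction on $k\le n$:

*There is a uniformly recursive family of $0,1$-valued functions $f_\sigma\succ\sigma$, for $\sigma\in\{0,1\}^*$, each of which is mispredicted infinitely often by at least $k$ members of the team.*

The case $k=n$ is a contradiction. For $k=0$ take $f_\sigma=\sigma0^\omega$.

Given the family for $k<n$, put $x>y$ into $V_y$ if for every $\sigma\in\{0,1\}^y$ there are $k$ members that each mispredict $f_\sigma$ somewhere in $[y,x)$, and a further member that predicts $f_\sigma$ correctly at $x$. These sets are uniformly $A$-r.e. They are cofinite because the team infers each $f_\sigma$. Take a recursive ladder with infinitely many open rungs.

Define $g_\tau$ by starting with $\tau$ and treating the rungs $(y,x)$ with $y\ge|\tau|$ in order. Pad the current string with zeros to a string $\sigma$ of length $y$, copy $f_\sigma$ below $x$, and put $1-f_\sigma(x)$ at $x$. For each open rung, $k+1$ members mispredict $g_\tau$ in $[y,x]$. Some set of $k+1$ members occurs infinitely often, so the $g_\tau$ form a family for $k+1$. ∎

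**Theorem 5.3** *For all $A$ and $n\ge1$, $[1,n+1]BC[A]=[1,n]BC[A]$ iff $REC\in[1,n]BC[A]$.*

**Proof:** Only one direction needs proof, so assume the equality. Let $N_i(\sigma)=\varphi_i^A(\rho)$ for the longest $\rho\preceq\sigma$ on which this computation halts within $|\sigma|$ steps, with default value $0$. If $\varphi_i^A$ is total, then $N_i$ infers everything that $\varphi_i^A$ infers.

Consider the functions $\langle i_0,\dots,i_n\rangle f$, with the tuple as first value, such that some $N_{i_j}$ infers $f$. They form a class in $[1,n+1]BC[A]$, so a team of $n$ learners infers them. Fixing the first value gives recursive functions $r_1,\dots,r_n$ with two properties. Each $\varphi^A_{r_j(i_0,\dots,i_n)}$ is total, and together these $n$ learners infer everything inferred by a total one among $\varphi^A_{i_0},\dots,\varphi^A_{i_n}$.

Let $c(e)$ be an index of the learner with constant output $e$. The recursion theorem with parameters gives recursive $h_1,\dots,h_n$ with
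$$\varphi^A_{h_j(e)}=\varphi^A_{r_j(c(e),\,h_1(e+1),\dots,h_n(e+1))}.$$
All these learners are total. The team with parameter $e$ infers $\varphi_e$ if it is total, and also everything that the team with parameter $e+1$ infers. Hence the team with parameter $0$ infers $REC$. ∎

## 6 Collapse without omniscience

**Theorem 6.1** *There is an arithmetical set $A$ such that*

(1) $BC[A]=BC^1[A]=BC^2[A]=\cdots=BC^{\rm dec}[A]$;

(2) $S_0\cup S_1\notin BC[A]$, *and* $REC\notin[1,n]BC[A]$ *for all $n$;*

(3) $BC[A]\subset[1,2]BC[A]\subset[1,3]BC[A]\subset\cdots$.

The oracle will be a list of permits, each of which allows a learner to copy a program on some interval. For (1), every total program needs permits with infinite intervals. To defeat a barrier we imitate infinite intervals by finite ones. These imitations must rarely introduce errors, although they are chosen without knowledge of the function being learned. We arrange them on a tree of nested intervals and select one at random.

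### Permits

**Definition 6.2** A *permit for $(p,b)$* is a quadruple $\ell=(p,b,a,z)$ of natural numbers. Its *window* is $[a,t_z(0))$, and it is *closed* if $t_z(0)<\infty$. Let $\psi_\ell$ be the restriction of $\varphi_{p,t_z(0)}$ to the window. This function is partial recursive uniformly in $\ell$.

The pair $(p,b)$ is *near* a total function $f$ if $|\Delta(\varphi_p,f)|\le b$. The permit $\ell$ is *bad for $f$* if $(p,b)$ is near $f$ and $\Delta(\psi_\ell,f)\ne\emptyset$.

We identify a sequence of permits with a set coding it.

**Lemma 6.3** *Suppose that $A=(\ell_0,\ell_1,\dots)$ has the following properties.*

(P1) *For each total $\varphi_p$ and each $b$, infinitely many $\ell_i$ are unclosed permits for $(p,b)$.*

(P2) *For each $f\in REC$, the permit $\ell_i$ is bad for $f$ for only finitely many $i$.*

(P3) *There is no $A$-barrier.*

*Then $A$ satisfies (1)–(3) of Theorem 6.1.*

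**Proof:** Parts (2) and (3) follow from Lemma 5.2 and Theorem 5.3.

For (1), let $\mathcal C\in BC^{\rm dec}[A]$ via $N$ and $\beta$. Let ${\rm patch}(q,\rho)$ be a program that copies $\rho$ below $|\rho|$ and follows $\varphi_q$ elsewhere. For a string $\tau$ of length $i$, put $\tau$ together with an index of $\psi_{\ell_i}$ into $H$ if there are $\sigma\preceq\rho\preceq\tau$ such that

- $\ell_i$ is a permit for $({\rm patch}(N(\sigma),\rho),\ \beta(\sigma))$, and
- $|\Delta(\varphi_{N(\sigma),i},\tau)|\le\beta(\sigma)$.

We check the conditions of Lemma 3.4 for $f\in\mathcal C$. Choose $\sigma\prec f$ for which the declared bound is correct, and $\rho\prec f$ extending $\sigma$ and covering all anomalies. The patched program computes $f$, so (P1) gives condition (a).

Only finitely many $\sigma\prec f$ have $|\Delta(\varphi_{N(\sigma)},f)|>\beta(\sigma)$, and the second test excludes them when $i$ is large. Patching with a prefix of $f$ adds no errors. So for large $i$, if $\ell_i$ is used with $f\restriction i$, then it is a permit for a pair near $f$. Now (P2) gives condition (b). ∎

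### Plans and obstacles

**Definition 6.4** A *block* is a probability distribution on finite sequences of permits, with finite support and rational weights. For rational $\varepsilon\ge0$, a block is *$\varepsilon$-safe* if

- all permits occurring in it are closed, and
- for every $f:\omega\to\omega$, a sample contains a permit bad for $f$ with probability at most $\varepsilon$.

The *empty block* always yields the empty sequence. It is $\varepsilon$-safe for every $\varepsilon$.

**Lemma 6.5** *The relation "$D$ is $\varepsilon$-safe" is r.e.*

**Proof:** Wait until all permits in $D$ have closed. Their functions $\psi_\ell$ are then known finite functions. Define *$s$-bad* like bad, but with $\varphi_{p,s}$ replacing $\varphi_p$ in the definition of nearness. This condition becomes stronger as $s$ grows, and a permit is bad iff it is $s$-bad for all $s$.

For fixed $s$ we can decide whether, for every $f$, the probability of an $s$-bad permit is at most $\varepsilon$. Indeed, only finitely many arguments matter, and at each only finitely many values need be distinguished. If the test succeeds for some $s$, then $D$ is $\varepsilon$-safe.

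Conversely, suppose that it fails for each $s$, with witness $f_s$. We may take $f_s(x)$ from a finite set independent of $s$: the defined values $\varphi_p(x)$ for $p$ occurring in $D$, and one further number. By compactness the $f_s$ have a cluster point $f$, and $f$ is a witness for every $s$. Since $D$ involves finitely many permits, $f$ shows that $D$ is not $\varepsilon$-safe. ∎

A *move* is either a *permit move*, consisting of one permit and having cost $0$, or a *safe move* $(D,\varepsilon)$, where $D$ is $\varepsilon$-safe, having cost $\varepsilon$. A *plan* is a finite sequence of moves of total cost below $1$. The set of plans is r.e.

A *sample* of a sequence of moves is obtained by sampling its blocks independently and concatenating the results in order. A permit move contributes its own permit.

**Definition 6.6** An *obstacle* is an r.e. set $X$ of plans with the following properties.

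(O1) If $Pm\in X$ for a safe move $m$, then $P\in X$.

(O2) For each total $\varphi_p$ and each $b$ there is $c\ge1$ such that the following holds. If $\ell_1,\dots,\ell_c$ are closed permits for $(p,b)$ with pairwise disjoint windows, and every $P\ell_i$ is in $X$, then $P\in X$.

The empty set is an obstacle. The union of two obstacles is an obstacle, as one sees by adding the constants in (O2). Obstacles thus play the role of the small sets in bushy tree forcing (see [8]).

**Lemma 6.7** *Let $X$ be an obstacle, let $P\notin X$ be a plan, and let $\varphi_p$ be total. For every $b$ there is an unclosed permit $\ell$ for $(p,b)$ with $P\ell\notin X$.*

**Proof:** Start with $a_1=0$. Given $a_i$, use the recursion theorem to obtain $\ell_i=(p,b,a_i,z_i)$ such that $\varphi_{z_i}(0)\downarrow$ iff $P\ell_i\in X$. If $\ell_i$ is unclosed, we are done. Otherwise continue with $a_{i+1}=\max(a_i,t_{z_i}(0))$. The windows are disjoint, so by (O2) the second alternative cannot occur $c$ times. ∎

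**Lemma 6.8** *For every plan $P$ and every $f\in REC$ there is an obstacle $X$ with $P\notin X$ that contains each plan $PG$ in which a permit move of $G$ is bad for $f$.*

**Proof:** Enumerate the sets $\Delta(\varphi_p,f)$ uniformly in $p$. Call a permit for $(p,b)$ *harmful* if its window contains one of the first $b$ elements enumerated into $\Delta(\varphi_p,f)$. This is an r.e. property, and bad permits are harmful.

Let $X$ consist of the plans with a harmful permit move after their first $|P|$ moves. Property (O1) is immediate. Property (O2) holds with $c=b+1$, since among $b+1$ permits with disjoint windows one is not harmful. ∎

### The main lemma

An *operator* $V$ is an r.e. set of triples $(\alpha,y,x)$, where $\alpha$ is a finite sequence of permits. For a finite or infinite sequence $\xi$, let $V^\xi_y$ be the set of $x$ such that $(\alpha,y,x)\in V$ for some $\alpha\preceq\xi$. Every uniformly $A$-r.e. sequence of sets has the form $V^A$.

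Fix an operator $V$ and a number $n$. A plan *opens* a finite ladder if, with probability greater than $1/2$, some rung is open for $V^\alpha$. Here $\alpha$ is a sample of the plan with its first $n$ moves omitted. This relation is r.e. and is preserved when the plan is extended. We also apply it to single rungs.

**Lemma 6.9** *Let $P$ be a plan with at least $n$ moves, and let $y_0\in\omega$. At least one of the following holds.*

(A) *There are a safe move $m$ and a finite ladder $\Lambda$, with all entries at least $y_0$, such that $Pm$ is a plan that opens $\Lambda$.*

(B) *There are a safe move $m$, a number $y$ and an obstacle $Y$ such that $Pm$ is a plan outside $Y$, and $Y$ contains every plan extending $Pm$ that opens a rung of the form $(y,x)$.*

**Proof:** Choose a rational $\delta>0$ with ${\rm cost}(P)+2\delta<1$.

The *weight* of a list of pairs $(p,b)$ is the sum of the numbers $b+1$. For a sequence $G$ of moves, let $Q(G)$ list the pairs $(p,b)$ of its permit moves, and let $w(G)$ be the weight of this list. Permits inside safe moves are not counted.

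A *$k$-mask* is any function $Z$ assigning to each pair $(p,b)$ a set of at most $k(b+1)$ numbers. A sequence $G$ *avoids* $Z$ if the window of each of its permit moves for a pair $(p,b)$ is disjoint from $Z(p,b)$. A finite set of pairs $(G,x)$ is *$k$-rich* if every $k$-mask is avoided by one of its $G$. Once all the permit moves have closed, richness is decidable, since only finitely many pairs and positions matter.

*First part: a recursive search.* By induction on $d$ we define partial recursive functions $E_d$ and, for $d\ge1$, $L_d$ and $F_d$. The interval $[y,E_d(y,k))$ will provide room for a tree with $d$ levels.

Let $E_0(y,k)=y$. For $d\ge1$ and given $G,x,k$, put
$$u_0=x+1,\qquad u_{i+1}=E_{d-1}(u_i,\,k+w(G)),\qquad L_d(G,x,k)=u_{2w(G)+2}.\tag{$*$}$$
Call $(G,x)$ a *$(d,y,k)$-candidate* if

(i) ${\rm cost}(G)<\delta$ and all permit moves of $G$ are closed;

(ii) $PG$ opens the rung $(y,x)$;

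(iii) $L_d(G,x,k)$ is defined, and for each $(p,b)$ in $Q(G)$ the function $\varphi_p$ is defined on all arguments below $L_d(G,x,k)$.

These conditions are r.e. Search for a $(k+y)$-rich finite set of candidates, and let $F_d(y,k)$ be the first one found. Let $E_d(y,k)$ be the least number that exceeds $x$, $L_d(G,x,k)$ and all elements of the windows of the permit moves of $G$, for every $(G,x)\in F_d(y,k)$.

*Second part: if some $E_d$ is not total, then (B) holds.* Take the least such $d$, and $y,k$ with $E_d(y,k)\uparrow$. Then $L_d$ is total. Let $m$ be the empty block with cost $1-\delta-{\rm cost}(P)$. Thus $PmG$ is a plan iff ${\rm cost}(G)<\delta$, and it opens the same rungs as $PG$.

Put a plan $PmG_0$ into $Y$ if there is a $(k+y)$-rich finite set of pairs $(G,x)$, each satisfying the following conditions:

- $PmG_0G$ is a plan that opens $(y,x)$;
- all permit moves of $G$ are closed;
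- for each $(p,b)$ in $Q(G)$, the function $\varphi_p$ is defined below $L_d(G_0G,x,k)$.

The permits of $G_0$ need not be closed, and their programs need not converge.

The set $Y$ is r.e. We have $Pm\notin Y$, since a witnessing set would make the search for $F_d(y,k)$ succeed. If $PmG_0$ opens $(y,x)$, then the single pair consisting of the empty sequence and $x$ puts it into $Y$.

It remains to check (O1) and (O2). Every member of $Y$ properly extends $Pm$, so we need only consider plans $T\succeq Pm$. If $Tm'\in Y$ for a safe move $m'$, prefix $m'$ to each $G$ in a witnessing set. This shows $T\in Y$.

For (O2) take $c=(k+y)(b+1)+1$. Suppose that $T\ell_i\in Y$ with witnessing set $W_i$, where the $\ell_i$ are as in (O2). Consider
$$\{(\ell_iG,x):1\le i\le c,\ (G,x)\in W_i\}.$$
Given a $(k+y)$-mask, some $\ell_i$ avoids it, and so does some member of $W_i$. Hence this set is $(k+y)$-rich. Its members satisfy the three conditions because the $\ell_i$ are closed and $\varphi_p$ is total. So $T\in Y$.

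*Third part: if all $E_d$ are total, then (A) holds.* Choose $d\ge2/\delta$. We define a finite tree; its definition need not be effective. Each node has a height $h\ge1$, a starting point $y$, and a list $Q$ of some weight $k$. The root has height $d$, starting point $y_0$ and the empty list.

At a node $\nu$ with these data, let
$$Z(p,b)=[0,y)\ \cup\ \bigcup\{\Delta(\varphi_p,\varphi_q):(q,c)\text{ in }Q,\ |\Delta(\varphi_p,\varphi_q)|\le b+c\}.$$
This is a $(k+y)$-mask, as $b+c\le(b+1)(c+1)$. Choose $(G_\nu,x_\nu)\in F_h(y,k)$ such that $G_\nu$ avoids $Z$. Assign to $\nu$ the rung $(y,x_\nu)$ and the interval $I_\nu=[y,E_h(y,k))$.

If $h>1$, give $\nu$ exactly $2w(G_\nu)+2$ children. They have height $h-1$, and their list is $Q$ followed by $Q(G_\nu)$. Their starting points are $u_0,\dots,u_{2w(G_\nu)+1}$ from the computation $(*)$ of $L_h(G_\nu,x_\nu,k)$.

By construction:

- $I_\nu$ contains the rung of $\nu$ and the windows of the permit moves of $G_\nu$;
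- the intervals of the children are disjoint subintervals of $I_\nu$ to the right of $x_\nu$;
- each program in $Q(G_\nu)$ converges throughout the intervals of the children.

In particular, the rungs of all nodes form a ladder $\Lambda$ with entries at least $y_0$.

Choose a random path from the root to a leaf by selecting children uniformly. Independently choose one of its $d$ levels uniformly, and sample $G_\nu$ for the node $\nu$ on that level. This defines a block $D$, all of whose permits are closed.

**Claim.** $D$ is $2\delta$-safe.

Fix $f$. Whichever node is chosen, its safe moves produce a bad permit with probability less than $\delta$. Call $\nu$ *bad* if a permit move of $G_\nu$ is bad for $f$. It suffices to show that the expected number of bad nodes on the path is at most $2$, for then the chosen node is bad with probability at most $2/d\le\delta$.

Call $\mu$ *tied* if some pair in $Q(G_\mu)$ is near $f$. Every bad node is tied. Condition on $\mu$ being the first tied node on the path, and fix a pair $(q,c)$ in $Q(G_\mu)$ near $f$.

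Let $\nu$ be a bad proper descendant of $\mu$. It has a permit move $\ell$ for a pair $(p,b)$ near $f$, with an error at some $u\in I_\nu$. Since both pairs are near $f$, we have $|\Delta(\varphi_p,\varphi_q)|\le b+c$. So the window of $\ell$ is disjoint from $\Delta(\varphi_p,\varphi_q)$. Also $\varphi_q(u)$ is defined. Therefore
$$\varphi_q(u)=\varphi_p(u)\ne f(u).$$
Thus the interval of every bad proper descendant of $\mu$ meets $\Delta(\varphi_q,f)$, a set with at most $c\le w(G_\mu)$ elements.

The descendants $j\ge1$ levels below $\mu$ have disjoint intervals, so at most $w(G_\mu)$ of them are bad. Every inner node has at least two children. Hence the path meets one of these bad nodes with probability at most
$$\frac{w(G_\mu)}{(2w(G_\mu)+2)\,2^{j-1}}\le2^{-j}.$$
Counting $\mu$ as well, the expected number of bad nodes is at most $1+\sum_{j\ge1}2^{-j}=2$. □

Let $m=(D,2\delta)$. Then $Pm$ is a plan. Given that the chosen node is $\nu$, its rung is open with probability greater than $1/2$, by (ii). So $Pm$ opens $\Lambda$. ∎

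### Proof of Theorem 6.1

*Construction.* We maintain a plan $P$ and an obstacle $X$ with $P\notin X$. Both are initially empty. The plan is only extended and the obstacle only enlarged. By (O1), appending a safe move within the cost bound keeps $P$ outside $X$. We arrange the following tasks in one sequence.

1. For each total $\varphi_p$ and each $b$, infinitely often append an unclosed permit for $(p,b)$, using Lemma 6.7.

2. For each $f\in REC$, once add to $X$ the obstacle that Lemma 6.8 gives for the current plan.

3. Attend to each pair $(V,n)$ infinitely often. On the first occasion, pad $P$ with empty blocks of cost $0$ until it has at least $n$ moves, and distinguish two cases.

*Case I: (A) fails for some plan $T\succeq P$ outside $X$ and some $y_0$.* Take $m,y,Y$ from (B) for $T$. Replace $P$ by $Tm$ and $X$ by $X\cup Y$. Do nothing on later occasions.

*Case II: otherwise.* Let $T_0,T_1,\dots$ be a recursive enumeration of the plans extending $P$. We define a recursive ladder in steps. In step $j$, search until either $T_j$ appears in $X$, or witnesses $m_j,\Lambda_j$ for (A) at $T_j$ are found with $\Lambda_j$ above all earlier rungs. In the latter event append $\Lambda_j$ to the ladder. Every step ends, by the case hypothesis. Infinitely many $T_j$ are outside $X$, so the ladder is infinite. On each later occasion the current plan is some $T_j\notin X$, and we append $m_j$ to it.

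*End of construction.*

*Verification.* Let $A$ be a sample of the resulting infinite sequence of moves. Let $A^{(n)}$ be the part contributed by the moves after the first $n$.

Property (P1) always holds. For a given $f\in REC$, task 2 ensures that only finitely many permit moves are bad for $f$. The costs of the safe moves sum to at most $1$. By the Borel–Cantelli lemma, almost surely only finitely many of them produce a bad permit. As $REC$ is countable, (P2) holds almost surely.

For (P3) we first show that for every pair $(V,n)$,
$$\Pr[\,V^{A^{(n)}}\text{ is an }A\text{-barrier}\,]\le1/2.\tag{$**$}$$

In Case I no later plan opens a rung $(y,x)$. Hence $\Pr[x\in V_y^{A^{(n)}}]\le1/2$ for all $x>y$. By Fatou's lemma, $V_y^{A^{(n)}}$ is cofinite with probability at most $1/2$.

In Case II there are infinitely many $j$ for which $\Lambda_j$ has an open rung with probability greater than $1/2$. With probability at least $1/2$, infinitely many of these events occur, and then the recursive ladder has infinitely many open rungs. This proves $(**)$.

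Suppose that an $A$-barrier exists with positive probability. Then for some fixed operator $U$, the sequence $U^A$ is a barrier with positive probability. By Lévy's zero–one law, there are $n$ and outcomes of the first $n$ moves given which this probability exceeds $1/2$. Let $\gamma$ be the concatenation of these outcomes, and define $V$ by $V^\xi=U^{\gamma\xi}$. Since $A^{(n)}$ is independent of the first $n$ outcomes, this contradicts $(**)$. So (P3) holds almost surely, and Lemma 6.3 applies.

Finally, all choices in the construction can be made recursively in $K'$. In particular, the hypothesis of Case II is $\Pi^0_2$. Generate the samples from fair coin tosses. The coin sequences that yield (P1)–(P3) form an arithmetical class of measure one. Such a class contains every $r$-random sequence for sufficiently large $r$, and so it has an arithmetical member (see [6]). The corresponding $A$ is arithmetical. ∎

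## 7 When collapse implies omniscience

**Lemma 7.1** *If $BC^{n+1}\subseteq BC^n[A]$, then $BC^1\subseteq BC[A]$.*

**Proof:** Let $\mathcal C\in BC^1$. For a function or string $f$, let $\hat f$ repeat each value $n+1$ times. Then $\{\hat f:f\in\mathcal C\}$ is in $BC^{n+1}$, so some $A$-learner $M$ $BC^n$-infers it. Let $\varphi_{q(\sigma)}(x)=v$ if $\varphi_{M(\hat\sigma)}$ gives $v$ on all $n+1$ copies of $x$. For $f\in\mathcal C$ and almost all $\sigma\prec f$, this is a subfunction of $f$ with cofinite domain. Apply Lemma 3.4 to the pairs $(\sigma,q(\sigma))$. ∎

**Theorem 7.2** *If $BC^{n+1}\subseteq BC^n[A]$ for some $n$, then $A$ is high or DNC.*

**Proof:** For a binary string $\sigma$ whose last $1$ is at position $m$, let $N_{e,i}(\sigma)$ be a program for
$$x\mapsto\begin{cases}\sigma(x)&\text{if }x<|\sigma|,\\0&\text{if }|\sigma|\le x<t_e(m),\\ \varphi_i(x)&\text{otherwise.}\end{cases}$$
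On other strings let $N_{e,i}$ output $0$. The functions $\langle e,i\rangle f$ such that $N_{e,i}$ $BC^1$-infers $f$ form a class in $BC^1$. By Lemma 7.1 there are uniformly $A$-recursive learners $M_{e,i}$ that BC-infer whatever $N_{e,i}$ $BC^1$-infers.

Given $e,i$ and a binary $\sigma$ of length $m+1$ ending in $1$, search for $x>m$ such that either $t_e(m)\le x$, or $M_{e,i}$ predicts $0$ for $\sigma0^\omega$ at $x$. The search ends, since $t_e(m)=\infty$ implies that $M_{e,i}$ infers $\sigma0^\omega$. Let $g(m)$ be the largest $x$ found over all $e,i\le m$ and all such $\sigma$. Then $g\le_T A$.

Suppose that $A$ is neither high nor DNC. By Fact 3.1 there is a total $\varphi_e$ with $t_e(m)>g(m)$ for infinitely many $m$. Let $T$ be the tree of binary strings in which each $1$, at a position $m$ say, is followed by at most one further $1$ below $t_e(m)$. This tree is recursive and has no leaves. Let $D_{i,k}$ consist of the strings in $T$ that end in a $1$, at a position at least $k$, which $M_{e,i}$ mispredicts.

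These sets are uniformly $A$-r.e. To see that they are dense in $T$, let $\rho\in T$. Choose $m$ with $t_e(m)>g(m)$ that exceeds $e,i,k,|\rho|$ and all $t_e(u)$ for $u<|\rho|$. Extend $\rho$ by zeros and a $1$ at position $m$. The $x$ found for this string is below $t_e(m)$, so $M_{e,i}$ predicts $0$ there. Extending by zeros and a $1$ at $x$ gives a member of $D_{i,k}$.

By Fact 3.2 some recursive branch $f=\varphi_i$ of $T$ meets all these sets. By the definition of $T$, the learner $N_{e,i}$ $BC^1$-infers $f$. But $M_{e,i}$ mispredicts $f$ infinitely often, a contradiction. ∎

The next proof plays a DNC function against its own approximation. This device is due to Kučera [11].

**Theorem 7.3** *If $A\le_T K$ is DNC, then $REC\in BC[A]$.*

**Proof:** Let $d\le_T A$ be diagonally nonrecursive, with recursive approximation $d_s$. Let $x(e,i)$ be the least $x$ such that $\varphi_e$ and $\varphi_i$ are defined on $[0,x]$ and differ at $x$. This is a partial recursive function. Choose a recursive $r$ with $\varphi_{r(e,i)}(u)=d_{x(e,i)}(u)$. Whenever $x(e,i)$ is defined,
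$$d_{x(e,i)}(r(e,i))\ne d(r(e,i)).\tag{$\dagger$}$$

Let $\theta_{i,\sigma}(x)=\varphi_i(x)$ if

- $\varphi_i$ extends $\sigma$ and is defined on $[0,x]$, and
- $d_s(r(e,i))=d(r(e,i))$ for all $e<i$ and all $s$ with $|\sigma|\le s\le x$.

Otherwise leave it undefined. Only finitely many values of $d$ are involved, so $A$ computes an unrelativized index of $\theta_{i,\sigma}$. Let $H$ pair each $\sigma$ with these indices.

Let $f=\varphi_e$ be total. For long $\sigma\prec f$ we have $\theta_{e,\sigma}=f$. If $\sigma\prec f$ and $\theta_{i,\sigma}$ has an error at $x$, then $|\sigma|\le x(e,i)\le x$, and $(\dagger)$ forces $i<e$. This leaves finitely many pairs $(i,\sigma)$, so Lemma 3.4 applies. ∎

**Corollary 7.4** *For $A\le_T K$ and every $n$, the following are equivalent:*

(1) $REC\in BC[A]$;

(2) $BC^{n+1}[A]=BC^n[A]$;

(3) $BC^{n+1}\subseteq BC^n[A]$;

(4) *$A$ is high or DNC.*

**Proof:** $(1\Rightarrow2\Rightarrow3)$ is clear, and $(3\Rightarrow4)$ is Theorem 7.2. For $(4\Rightarrow1)$ use Fact 3.1 and Theorem 7.3. ∎

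## 8 The structure of the BC-degrees below $\mathbf 0'$

In the next two lemmas $A\le_T K$, while $B$ need not be below $K$.

**Lemma 8.1** *If a $B$-recursive function $g$ dominates $R_A$, then $BC[A]\subseteq BC[B]$.*

**Proof:** We may assume that $B$ is not high and that $g(k)\ge k$. Let $N^A$ infer $\mathcal C$. Let $\alpha_k$ be the longest common prefix of the strings $A_s\restriction k$ for $k\le s\le g(k)$. Each prefix of $A$ is a prefix of almost all $\alpha_k$.

For $\tau$ of length $k$, put $(\tau,q)$ into $H$ if $N^{\alpha_k}(\sigma)\downarrow=q$ for some $\sigma\preceq\tau$ and $\Delta(\varphi_{q,k},\tau)=\emptyset$. The set $H$ is $B$-r.e.

Let $f\in\mathcal C$, and let $N^A$ be correct from $\sigma_0\prec f$ on. Condition (a) of Lemma 3.4 is witnessed by $q=N^A(\sigma_0)$. Suppose that (b) fails. For large $k$ the outputs on $\sigma\prec\sigma_0$ are the true ones, and those with errors are excluded by the test. So $\alpha_k\in W$ for infinitely many $k$, where
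$$W=\{\alpha:(\exists\sigma)[\sigma_0\preceq\sigma\prec f,\ N^\alpha(\sigma)\downarrow,\ \Delta(\varphi_{N^\alpha(\sigma)},f)\ne\emptyset]\}.$$
The set $W$ is r.e. and contains no prefix of $A$.

Given $m$, the oracle $B$ finds $k\ge m$ and a stage at which $\alpha_k$ has entered $W$. Since $B$ is not high, there is a nondecreasing recursive $h$ such that $\alpha_k$ has entered $W$ by stage $h(k)$ for infinitely many $k$. Let $F(k)$ be the least $s\ge k$ such that no prefix of $A_s\restriction k$ has entered $W$ by stage $h(k)$. Then $F\in R_A$, and $F(k)>g(k)$ infinitely often. This is a contradiction. ∎

**Lemma 8.2** *If $B$ is not DNC and $EX[A]\subseteq BC[B]$, then some $B$-recursive function dominates $R_A$.*

**Proof:** Again we may assume that $B$ is not high. We use a variant of the class in [13, Theorem 6.3]. Let $\mathcal C$ consist of $S_1$ and those $\varphi_e\in S_0$, with prefix $1^e0$, that take the value $1$ in $[m,c_A(m)]$ for every $m>e$. An $A$-learner can conjecture $e$ until this condition is violated, and from then on a canonical index of the data followed by zeros. So $\mathcal C\in EX[A]$, and some $B$-learner $M$ BC-infers $\mathcal C$.

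Since $M$ infers $S_1$, every binary string can be extended so as to cause a new misprediction. Treating the strings of length $u$ one after another, $B$ computes a string $\tau_u$ such that $M$ mispredicts $\sigma\tau_u$ at some argument at least $u$, for every $\sigma\in\{0,1\}^u$. By Fact 3.2, some recursive $0,1$-valued $f_0$ has $\tau_u$ starting at position $u$ for infinitely many $u$. Hence there is a nondecreasing $g\le_T B$ such that every $0,1$-valued function agreeing with $f_0$ on $[m,g(m))$ is mispredicted at an argument at least $m$.

Suppose that $g\circ g$ does not dominate $R_A$. Take $h\in R_A$ with $h(m)>g(g(m))$ infinitely often. We may assume that $h$ is nondecreasing and $h(m)\ge m$. Put $m_0=0$ and $m_{j+1}=h(m_j+1)$. Every interval $[m,c_A(m)]$ contains some $m_j$, since $m_j<m\le m_{j+1}$ implies $m_{j+1}\le h(m)$.

Infinitely many intervals $[u,g(u))$ contain no $m_j$. Indeed, let $h(m)>g(g(m))$. If $[m,g(m))$ contains $m_j$, then $u=m_j+1$ satisfies
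$$m_{j+1}=h(u)\ge h(m)>g(g(m))\ge g(u).$$

Change $f_0$ to $1$ at all $m_j$. Use the recursion theorem to overwrite its beginning by $1^e0$, where $e$ is an index of the resulting function. This function is in $\mathcal C$, and $M$ mispredicts it infinitely often, a contradiction. ∎

**Theorem 8.3** *For $A,B\le_T K$ the following are equivalent:*

(1) $BC[A]\subseteq BC[B]$;

(2) $EX[A]\subseteq BC[B]$;

(3) *$B$ is DNC, or some $B$-recursive function dominates $R_A$;*

(4) *$B$ is DNC, or $EX[A]\subseteq EX[B]$.*

**Proof:** $(1\Rightarrow2)$ is clear, and $(2\Rightarrow3)$ is Lemma 8.2. Theorem 7.3 and Lemma 8.1 give $(3\Rightarrow1)$. Fact 3.3 gives $(3\Leftrightarrow4)$. ∎

The two lemmas also allow us to carry over the construction of a minimal $EX$-degree from [13, Theorem 9.10].

**Corollary 8.4** *There is a minimal BC-degree: a set $A$ with $BC[A]\ne BC$ such that $BC[C]\subset BC[A]$ implies $BC[C]=BC$.*

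**Proof:** Let $BC[X*]$ denote inference with finitely many queries to $X$. We use the following results from [13, Section 3, Theorem 5.5, Lemma 9.8].

- $BC[X*]=BC$ iff $X\le_T K$, and $BC[X*]=BC[X]$ for 1-generic $X$.
- $BC[X*]\subseteq BC[Y*]$ iff $X\le_T Y\oplus K$ or $K'\le_T Y\oplus K$.
- If a function recursive in a 2-generic set dominates a class of recursive functions, then so does a recursive function.

As shown in the proof of [13, Theorem 9.10], a theorem of Kumabe [12] gives a 1-generic $A$ and a 2-generic $G$ such that $A\oplus K$ is a minimal cover of $K$ and $A\le_T G\oplus K$. Then $BC[A]\neq BC$ and $K'\not\le_T A\oplus K$.

Let $BC[C]\subseteq BC[A]=BC[A*]$. Then $C\le_T A\oplus K$. If $C\oplus K\equiv_T A\oplus K$, then $BC[A]=BC[C*]\subseteq BC[C]$. Otherwise $C\le_T K$, and $EX[C]\subseteq BC[A*]\subseteq BC[G]$. No 1-generic set is DNC [5], so by Lemma 8.2 a $G$-recursive function dominates $R_C$. Hence a recursive function does, and Lemma 8.1 gives $BC[C]=BC$. ∎

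## 9 Conclusion and Open Problems

For $EX$, an oracle that removes a single anomaly is already omniscient. For $BC$ the same is true below $\mathbf 0'$. In general, however, an oracle can remove every declared number of anomalies and still fail to learn $S_0\cup S_1$.

Several questions remain.

1. The oracle of Theorem 6.1 is arithmetical, and by Corollary 7.4 it cannot be $\Delta^0_2$. Can it be $\Delta^0_3$?
2. Does $BC^1[A]=BC[A]$ imply $BC^n[A]=BC[A]$ for all $n$, when $A$ is arbitrary?
3. Does $REC\in[1,n]BC[A]$ imply $REC\in BC[A]$? By Theorem 5.3, this is the same as asking whether the team hierarchy is proper at every non-omniscient oracle.
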